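# The Optimal Dimension of Spectral Filters on the Whole Timeline

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, Chen and Yau state that a finite-dimensional spectral recursion approximates a stable nonlinear filter uniformly in time. Their theorem gives no dimension bound, and they describe the best choice of basis as open. We determine the optimal dimension and basis, in the worst case over sensors, for dissipative signals with nondegenerate Gaussian noise. Neither filter stability nor bounded observations is assumed. The dimension needed for accuracy $\epsilon$ is governed by a mean Kolmogorov width of the transition densities. It is polylogarithmic in $1/\epsilon$, and is $O(\log^d(1/\epsilon))$ when the drift contracts at infinity. For linear signals we find its exact asymptotic constant.

**Key words:** Nonlinear filter, Spectral method, Recurrent neural network, Kolmogorov width, Time-uniform approximation

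## 1 Introduction

The conditional law of a hidden state given noisy observations is usually an infinite-dimensional object. A practical filter replaces it by finitely many numbers and updates them indefinitely. We ask how many numbers are needed to keep the error below $\epsilon$ at all times.

Sun, Chen and Yau [17] study the normalized linear recursion common to spectral filters, and implement it by a recurrent neural network. Their Theorem 1 asserts that some such recursion is $\epsilon$-accurate at all times, under filter stability and four regularity assumptions. Their informal count of basis functions is $\exp(O(L\log L))$, where $L=\log(1/\epsilon)$.

Other time-uniform results fall into two groups. For recurrent networks, [3] treats finite-dimensional filters, and [1] assumes a finite-dimensional sufficient statistic with a contracting recursion. For general filters, [5] gives Monte Carlo rates under mixing, [19] gives time-averaged consistency without a rate, and [4] studies truncated models. The closest quantitative result is that of Cantelobre, Ciliberto, Guedj and Rudi [2]. On a cube, and under mixing, they obtain a filter whose size is a negative power of $\epsilon$.

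Reduced bases [20] and factorized transition densities [10,16] are used in practice. However, discarding small singular values of a hidden Markov model can cause large errors [13]. The dimension lower bounds of [8] concern the derivative of a filter along one observation record, rather than its mean error.

This paper makes two advances.

1. **An explicit dimension.** Two conditions on the signal replace the five assumptions of [17]. For every Borel sensor, a positive spectral filter of polylogarithmic dimension is accurate in total variation at all times (Theorem 1).
2. **The optimal dimension and basis.** For each stationary signal in this class and each nonconstant bounded test function, we give upper and lower bounds in terms of the same width (Theorem 2). For linear signals they agree asymptotically, including the constant (Corollary 1).

Several tools are borrowed. Gaussian-sum factorization appears in [10,16], and the telescoping estimate is of the kind used in [9]. The two-copy argument adapts [6,12]. Small absolutely continuous perturbations of matrix products go back to [14]. The lower bound uses John's ellipsoid [11], elimination of randomization [7], and sign counting [21].

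Section 2 gives the setting and Section 3 constructs the filters. Section 4 states the theorems and derives them from several lemmas. Section 5 treats examples, Section 6 proves the lemmas, and Section 7 concludes.

We write $\nu(g)=\int g\,d\nu$ and identify measures with their densities. The maximum norm of a vector is $|\cdot|_\infty$, "dist" is distance in $\mathcal L^2(\mathbb R^d)$, and "clip" is projection onto $[-1,1]$. The density of $N(0,S)$ is $\gamma_S$.

Positive constants $c,C$ may change from line to line. They depend only on $d$, the constants in the assumptions and, in the lower bound, $f$. Throughout, $\epsilon$ is below a threshold that may also depend on $f$ and on the parameter $\beta$ of Theorem 2, but never on the sensor.

**Table 1. Notation**

| Meaning | Symbol | Equation |
|---|---|---|
| State and output of a spectral filter | $a(k),\ \hat f_k$ | (2) |
| Ball containing most of the signal's mass | $B$ | (3) |
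| Width dimension | $n(t)$ | (4) |
| Window length | $m$ | (5) |
| One-step defect | $\Delta$ | (7) |

## 2 Preliminaries

As in [17], the system is
$$x_{k+1}=\varphi(x_k)+\Gamma(x_k)v_k,\qquad y_{k+1}=h(x_{k+1})+w_{k+1},\qquad k\ge1,\tag{1}$$
with $x_k\in\mathbb R^d$, $y_k\in\mathbb R^{d_1}$ and $y_1=0$. The variables $x_1\sim\pi_1$, $v_k\sim N(0,Q)$ and $w_k\sim N(0,R)$ are independent, and $R$ is positive definite. The coefficients need only be Borel.

Let $\pi_k$ be the law of $x_k$ given $\mathcal Y_k=\sigma(y_1,\dots,y_k)$. With $\Sigma=\Gamma Q\Gamma^\top$, put
$$p(z,x)=\gamma_{\Sigma(z)}(x-\varphi(z)),\qquad q(y|x)=\gamma_R(y-h(x)).$$

A *spectral filter of dimension $N$* is a recursion of the form [17, (27)]:
$$a(k+1)=\frac{\Psi(y_{k+1})a(k)}{H^\top\Psi(y_{k+1})a(k)},\qquad \hat f_k=F^\top a(k).\tag{2}$$
Here $a(1),H,F\in\mathbb R^N$ are deterministic, $\Psi$ is a Borel matrix function, and the denominators are almost surely nonzero.

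**Assumption 1.** There are $\lambda_\pm>0$ such that $\lambda_-I\preceq\Sigma(x)\preceq\lambda_+I$ for all $x$.

**Assumption 2.** There are $\alpha\in(0,2]$ and $c_0,C_0>0$ such that
$$|\varphi(x)|^2\le|x|^2-c_0|x|^\alpha+C_0\quad\text{for all }x,\qquad \mathbb E\exp(c_0|x_1|^\alpha)\le C_0.$$

Both assumptions are in force from now on. Set
$$L=\log(1/\epsilon),\qquad \kappa=d\left(\tfrac12+\tfrac1\alpha\right),\qquad p_+=\sup p<\infty.$$

**Remark 1.** Assumption 5 of [17] requires $\sup_k|y_k|<\infty$ almost surely. Given the states, however, the $y_k$ are independent and leave any fixed ball with probability bounded away from zero. Hence $\sup_k|y_k|=\infty$ almost surely. That assumption must therefore be removed before the theorem can apply to (1).

**Lemma 1.** *We have $\sup_k\mathbb E\exp(c|x_k|^\alpha)\le C$.*

We may thus fix $C_1$ so that
$$B=\{|x|\le R_\epsilon\},\quad R_\epsilon=C_1L^{1/\alpha},\qquad\text{satisfies}\qquad \sup_kP(x_k\notin B)\le\epsilon^3.\tag{3}$$

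The density $p$ is bounded below on bounded sets, and $|x|^2$ satisfies Foster's drift criterion. The signal therefore converges in total variation to a unique invariant law $\mu$ [15, Chapters 11 and 13]. This law has a positive density. By Lemma 1 with $x_1=0$, it is an admissible initial law, after adjusting $c_0,C_0$. Define
$$n(t)=\min\Big\{\dim V:\ V\subset\mathcal L^2(\mathbb R^d)\text{ a subspace},\ \int\operatorname{dist}(p(z,\cdot),V)\,\mu(dz)\le t\Big\}.\tag{4}$$
This quantity depends only on the signal.

**Lemma 2.** *For suitable constants, the following hold for all $z\in B$.*

*(i) Let $\tau=\lambda_-/2$, $\zeta=c/\sqrt L$ and $\mathcal U=\{u\in\zeta\mathbb Z^d:|u|\le R_\epsilon+C\sqrt L\}$. Then $|\mathcal U|\le CL^\kappa$ and*
$$\Big\|\sum_{u\in\mathcal U}\zeta^d\gamma_{\Sigma(z)-\tau I}(u-\varphi(z))\,\gamma_{\tau I}(\cdot-u)-p(z,\cdot)\Big\|_1\le\epsilon^4.$$

*(ii) There are orthonormal functions $\omega_1,\dots,\omega_J$, independent of $z$, with $J\le CL^\kappa$ and $\operatorname{dist}(p(z,\cdot),\operatorname{span}\{\omega_j\})\le\epsilon^3$. They are bounded by $1$ and supported in a cube $\mathcal C\supset B$ of volume at most $L^C$.*

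Since $\|p(z,\cdot)\|_2^2\le p_+$, (3) shows that the $\mu$-mean distance to $\operatorname{span}\{\omega_j\}$ is at most $\epsilon^2$. In particular, $n(\epsilon^2)\le J\le CL^\kappa$.

## 3 Spectral Filters from a Factorized Transition Density

In this section $|f|\le1$. The analysis uses windows of length
$$m=1+\ell T,\qquad \ell=\lceil R_\epsilon^2\rceil,\qquad T=\lceil C_2L\rceil,\tag{5}$$
where $C_2$ is fixed in Lemma 4. Both $m$ and the volume $|B|$ are at most $L^C$.

### 3.1 The General Scheme

A *scheme* consists of a set $D\subset B$, maps $r,\psi:D\to\mathbb R^N$, probability densities $\hat q(\cdot|x)$, and $N\times N$ matrices $\Xi(y)$, all Borel. The last two components of $r$ are $1$ and $f$, and $H,F$ are the corresponding coordinate vectors. Put
$$G=\sum_i|\psi_i|,\qquad e(z,x)=|\psi(x)^\top r(z)-p(z,x)|+\epsilon^6G(x),\qquad \bar e(z)=\int_De(z,x)\,dx.$$
We require:

- **(S1)** $N$, $\sup|r_i|$ and $\|\psi_i\|_{\mathcal L^1(D)}$ are at most $1/\epsilon$, and the entries of $\Xi$ lie in $[-\epsilon^8,\epsilon^8]$.
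- **(S2)** $\bar e\le1/m$ on $D$.

The associated filter is (2) with
$$\Psi(y)=\Psi_0(y)(I+\Xi(y)),\qquad \Psi_0(y)=\int_Dr(x)\psi(x)^\top\hat q(y|x)\,dx,\qquad a(1)=\int_Dr\,d\pi_1.\tag{6}$$
Its *defect* is
$$\Delta=\sup_x\|q(\cdot|x)-\hat q(\cdot|x)\|_1+2\sup_kP(x_k\notin D)+\sup_k\mathbb E[(1_D\bar e)(x_k)].\tag{7}$$
By (S1), $\int_DG\le\epsilon^{-2}$ and
$$\hat p_y(z,x):=\psi(x)^\top(I+\Xi(y))r(z)\quad\text{satisfies}\quad|\hat p_y-p|\le e\ \text{ on }D\times D.\tag{8}$$

### 3.2 Representation by Gaussian Sums

Take $D=B$, $\hat q=q$ and $\Xi=0$. For $u\in\mathcal U$, let
$$\psi_u=\gamma_{\tau I}(\cdot-u),\qquad r_u(z)=\zeta^d\gamma_{\Sigma(z)-\tau I}(u-\varphi(z))+\epsilon^4\in[\epsilon^4,1].$$
The last two components of $\psi$ are zero. Lemma 2 gives $N\le CL^\kappa$ and $\bar e\le\epsilon^3$. Hence (S1) and (S2) hold, and $\Delta\le3\epsilon^3$.

All denominators are positive. For $k\ge2$ we have $a(k)=\rho_k(r)$, where $\rho_k$ is the probability density
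$$\rho_k(x)\propto1_B(x)\,q(y_k|x)\,\psi(x)^\top a(k-1).$$
This density does not depend on $f$.

### 3.3 Representation in an Orthonormal Basis

Let $V\subset\mathcal L^2(\mathbb R^d)$ have an orthonormal basis $\psi_1,\dots,\psi_n$, with $N=n+2\le1/\epsilon$. Set
$$r_i(z)=\langle p(z,\cdot),\psi_i\rangle\ \ (i\le n),\qquad\psi_{n+1}=\epsilon^4/|B|,\qquad\psi_{n+2}=0,$$
$$D=\{z\in B:\ |B|^{1/2}\operatorname{dist}(p(z,\cdot),V)\le1/(2m)\}.$$

The coefficients now have both signs, and a rare observation can make the state inaccurate. The matrix $\Xi$ lets the filter recover.

Partition $\mathbb R^{d_1}$ into congruent cubic cells, and let $\hat q(\cdot|x)$ be the cellwise average of $q(\cdot|x)$. All the $q(\cdot|x)$ are translates of one Gaussian. For small enough cells, therefore, $\|q(\cdot|x)-\hat q(\cdot|x)\|_1\le\epsilon^3$ for all $x$.

Choose $\Xi$ to map the uniform law on each cell to the uniform law on $[-\epsilon^8,\epsilon^8]^{N\times N}$. For example, distribute the binary digits of one rescaled coordinate of $y$ among the entries.

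Condition (S1) holds, and (S2) follows from $\bar e(z)\le|B|^{1/2}\operatorname{dist}(p(z,\cdot),V)+2\epsilon^4$. Markov's inequality gives
$$\Delta\le5m|B|^{1/2}\sup_k\mathbb E\operatorname{dist}(p(x_k,\cdot),V)+4\epsilon^3.\tag{9}$$

If $\Delta<1$, the denominators are almost surely nonzero. Indeed, then $a(1)\ne0$ and $|D|>0$. Given $\mathcal Y_k$ and the cell of $y_{k+1}$, the vector $(I+\Xi(y_{k+1}))a(k)$ has a density whenever $a(k)\neq0$. The row $H^\top\Psi_0(y_{k+1})$ is determined by the cell, and its entry $n+1$ is positive. The claim follows by induction.

## 4 Convergence Analysis

The first theorem gives the conclusion of [17, Theorem 1] with an explicit dimension.

**Theorem 1.** *Suppose that $\mathbb E|f(x_1)|<\infty$ and $S_f=\sup_{k\ge2}\mathbb Ef(x_k)^2<\infty$. For all small $\epsilon$ and every Borel $h$, there is a Gaussian-sum spectral filter with*
$$N\le C\big(\log(1/\epsilon)\big)^{d(1/2+1/\alpha)},$$
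$$\sup_{k\ge1}\mathbb E|\pi_k(f)-\hat f_k|\le\epsilon,\qquad\sup_{k\ge2}\mathbb E\|\pi_k-\rho_k\|_1\le\epsilon.$$

This covers $f,\pi_1\in\mathcal L^2$, as in [17], because $S_f\le p_+\|f\|_2^2$. By Lemma 1 it also covers all polynomials $f$.

For $|f|\le1$, call a filter *$\epsilon$-accurate* if $\sup_{k\ge1}\mathbb E|\pi_k(f)-\operatorname{clip}\hat f_k|\le\epsilon$. Clipping cannot increase the error, so lower bounds also apply to unclipped outputs. Fix the signal, $d_1$ and $R$. Let $N_f(\epsilon)$ be the least $N$ such that every Borel sensor admits an $\epsilon$-accurate spectral filter of dimension at most $N$.

**Theorem 2.** *Let $|f|\le1$ and $\beta\in(0,1/2)$. The following hold for all small $\epsilon$.*

*(i) Suppose that $\dim V+2\le1/\epsilon$ and $\sup_k\mathbb E\operatorname{dist}(p(x_k,\cdot),V)\le\epsilon L^{-C}$. Then the filter of Section 3.3 is $\epsilon$-accurate for every Borel $h$.*

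*(ii) If $\pi_1=\mu$ and $f$ is not almost everywhere constant, then*
$$(1-\beta)\,n(\epsilon^{1-\beta})-3\ \le\ N_f(\epsilon)\ \le\ n(\epsilon L^{-C})+2.\tag{10}$$
*The lower bound holds even if only bounded $C^\infty$ sensors are allowed.*

In the sense of (10), a minimizing subspace in (4) therefore supplies an optimal basis.

### 4.1 Analysis in a finite time interval

Fix a scheme, a time $k\ge1$ and a length $1\le j\le m$. Put
$$M=\Psi(y_{k+j})\cdots\Psi(y_{k+1}),\qquad b=\int_Dr\,d\pi_k.$$
Let $Z>0$ be the conditional density of $\mathbf y=(y_{k+1},\dots,y_{k+j})$ given $\mathcal Y_k$. For any nonnegative function $X$ of $\mathbf y$ and the earlier observations,
$$\mathbb E[X/Z]=\mathbb E\int X\,d\mathbf y.\tag{11}$$
This identity removes the need for a lower bound on the likelihood.

**Lemma 3.** *There is a random variable $U\ge0$ with $\mathbb E[U/Z]\le3m\Delta$ such that*
$$|H^\top Mb-Z|\le U,\qquad|F^\top Mb-Z\pi_{k+j}(f)|\le U.$$

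Thus $P(U>Z/2)\le6m\Delta$. On the event $\{U\le Z/2\}$,
$$H^\top Mb\ge\frac Z2,\qquad\Big|\frac{F^\top Mb}{H^\top Mb}-\pi_{k+j}(f)\Big|\le\frac{4U}Z.\tag{12}$$

### 4.2 Analysis on the whole timeline

Now take $j=m$. The next lemma says that the signed product $M$ acts almost like a matrix of rank one.

**Lemma 4.** *If $C_2$ is large enough, there are functions $\bar Z,W\ge0$ of $\mathbf y$ with $\int\bar Z\le3\epsilon^{-2}$ and $\int W\le\epsilon^{21}$ such that, for all $a,a'\in\mathbb R^N$,*
$$\big|(F^\top Ma)(H^\top Ma')-(H^\top Ma)(F^\top Ma')\big|\le|a|_\infty|a'|_\infty\bar ZW.$$

It remains to control cancellation in the denominator. Define
$$\vartheta=\sup_kP\big(|H^\top Ma(k)|<\epsilon^{11}|M^\top H|_\infty|a(k)|_\infty\big).$$

**Proposition 1.** *Every scheme with almost surely nonzero denominators satisfies*
$$\sup_{k\ge1}\mathbb E\min\{2,|\hat f_k-\pi_k(f)|\}\le24m\Delta+7\epsilon^2+2\vartheta.$$

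*Proof.* At time $1$ the error is at most $\Delta$. At times $2,\dots,m+1$, apply (12) with $k=1$, where $b=a(1)$. This gives the bound $24m\Delta$.

At time $k+m$, put $a=a(k)/|a(k)|_\infty$, so that $\hat f_{k+m}=F^\top Ma/H^\top Ma$. Consider the event
$$U\le Z/2,\qquad\bar Z\le\epsilon^{-4}Z,\qquad|H^\top Ma|\ge\epsilon^{11}|M^\top H|_\infty.$$
By (11) and Markov's inequality, its complement has probability at most $6m\Delta+3\epsilon^2+\vartheta$.

Since $N$ and $|b|_\infty$ are at most $1/\epsilon$, on this event
$$Z/2\le H^\top Mb\le\epsilon^{-2}|M^\top H|_\infty.$$
Hence $|H^\top Ma|\ge\epsilon^{13}Z/2$. Lemma 4 with $a'=b$, together with (12), gives
$$|\hat f_{k+m}-\pi_{k+m}(f)|\le4U/Z+4\epsilon^{-18}W/Z.\tag{13}$$
The right side has expectation at most $12m\Delta+4\epsilon^3$. Adding twice the probability of the complement proves the claim. □

*Proof of Theorem 1.* First let $|f|\le1$, and use Section 3.2. The vector $M^\top H$ is nonnegative and its last two entries vanish. Also $a_u(k)\ge\epsilon^4|a(k)|_\infty$ for $u\in\mathcal U$. Thus $\vartheta=0$, and the bound in Proposition 1 is at most $8\epsilon^2$.

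For this scheme, the variables $U,\bar Z,W$ constructed in Section 6 do not depend on $f$. We may therefore take the supremum over $|f|\le1$ in (12) and (13) before taking expectations. This yields $\mathbb E\|\pi_k-\rho_k\|_1\le8\epsilon^2$ for $k\ge2$.

For general $f$, run the scheme with $\operatorname{clip}(\epsilon f)$ and divide $F$ by $\epsilon$. At times $k\ge2$ the error is at most
$$8\epsilon+\mathbb E\big[|f(x_k)|;\ |f(x_k)|>1/\epsilon\big]\le(8+S_f)\epsilon.$$
Reset the last entry of $a(1)$ to $\epsilon\pi_1(f)$. This makes the first output exact and changes no later output. Finally, replace $\epsilon$ by $\epsilon/(8+S_f)$. □

*Proof of Theorem 2(i).* Write $M=M'(I+\Xi(y_{k+1}))$ and $w=M'^\top H$. Then $w$ depends on $y_{k+1}$ only through its cell, and $|M^\top H|_\infty\le2|w|_\infty$.

Draw the single observation $y_{k+1}$ from $\hat q(\cdot|x_{k+1})$ instead of $q(\cdot|x_{k+1})$. This changes every probability by at most $\epsilon^3$. Now condition on the states, the other observations and the cell. The vectors $w$ and $a(k)$ are then fixed, and $\Xi=\Xi(y_{k+1})$ has independent uniform entries. In
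$$H^\top Ma(k)=w^\top a(k)+w^\top\Xi\,a(k),$$
one entry of $\Xi$ has a coefficient of modulus $|w|_\infty|a(k)|_\infty$. Conditioning on the other entries shows that the event defining $\vartheta$ has probability at most $2\epsilon^{11}/\epsilon^8$. If $w=0$, that event is empty.

Hence $\vartheta\le3\epsilon^3$. By (9) and Proposition 1, the error is at most $120m^2|B|^{1/2}\epsilon L^{-C}+8\epsilon^2$. This is at most $\epsilon$ when $C$ is large. □

The upper bound in (10) follows, since $n(\epsilon L^{-C})\le n(\epsilon^2)\le CL^\kappa$.

### 4.3 The lower bound

Assume the hypotheses of Theorem 2(ii), and put
$$t=\epsilon^{1-\beta},\qquad\eta=\epsilon^{1-\beta/2},\qquad n=n(t).$$
We may assume $n\ge3$. We construct a sensor for which $y_2$ selects one of many predicted densities and $y_3$ tests that density.

**Lemma 5.** *There are finite families $(\chi_s)_{s\in S}$ and $\mathcal G$ of Borel functions, with values in $[-1,1]$ and $[1/4,7/4]$ respectively, such that*
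$$|S|\ge(\epsilon^{-\beta/2}L^{-C})^{n-2},\qquad|\mathcal G|\le L^C.$$
*Moreover, the quantities*
$$\mu_s=\int(1+\chi_s(z))\,p(z,\cdot)\,\mu(dz),\qquad\Theta_g(s)=\frac{\mu_s(fg)}{\mu_s(g)}$$
*satisfy $\|\mu_s-\mu\|_1\le L^Ct$ and $\max_{g\in\mathcal G}|\Theta_g(s)-\Theta_g(s')|\ge4\eta$ for $s\ne s'$.*

**Lemma 6.** *There is a bounded $C^\infty$ sensor with the following property. Let $\Phi$ be Borel, defined almost everywhere and $[-1,1]$-valued, with $\mathbb E|\Phi(y_2,y_3)-\pi_3(f)|\le\epsilon$. Then there are points $y^s,y^g$ such that all $\Phi(y^s,y^g)$ are defined and, for at least half of the $s\in S$,*
$$\max_{g\in\mathcal G}|\Phi(y^s,y^g)-\Theta_g(s)|\le\eta.\tag{14}$$

*Proof of the lower bound in (10).* Apply Lemma 6 to $\Phi=\operatorname{clip}\hat f_3$, for an $\epsilon$-accurate filter of dimension $N$. Let $a_s$ be the state $a(2)$ when $y_2=y^s$. With $F_g=\Psi(y^g)^\top F$ and $H_g=\Psi(y^g)^\top H$,
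$$\Phi(y^s,y^g)=\operatorname{clip}\big(F_g^\top a_s/H_g^\top a_s\big).$$
If $s$ satisfies (14), this value lies in an interval $I_g$ of length $L^Ct$ centred at $\mu(fg)/\mu(g)$. Consider the linear forms
$$H_g^\top a,\qquad(F_g-\xi H_g)^\top a,\qquad g\in\mathcal G,\quad\xi\in\eta\mathbb Z\cap I_g.$$
Their number $P_0$ is at most $L^C\epsilon^{-\beta/2}$.

If $s\neq s'$ both satisfy (14), their outputs differ by at least $2\eta$ for some $g$. Some $\xi$ then lies strictly between the two outputs, and hence strictly between the unclipped ratios. So $a_s$ and $a_{s'}$ give these forms different sign vectors.

Any $P_0$ affine functions on $\mathbb R^N$ have at most $(2P_0+1)^N$ sign vectors in $\{-,0,+\}^{P_0}$. This follows by induction, since a new hyperplane adds at most two classes for each class that it meets. Therefore
$$\tfrac12(\epsilon^{-\beta/2}L^{-C})^{n-2}\le(\epsilon^{-\beta/2}L^C)^N.$$
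Taking logarithms gives $N\ge(1-\beta)(n-2)-1$ for small $\epsilon$, which implies the claim. □

**Remark 2.** The same lower bound holds for the number $l$ of hidden neurons in the generic network [17, (48)] with ReLU activation. Let $a_s\in\mathbb R^l$ be the contribution of the state to the pre-activations at time $3$. We may assume $l\le n\le L^C$. The $l|\mathcal G|$ pre-activations divide $\mathbb R^l$ into at most $L^{Cl}$ sign classes. On each class all unclipped outputs are affine, so the preceding count applies there.

## 5 Examples

### 5.1 Linear signals with arbitrary sensors

**Corollary 1.** *Let $x_{k+1}=Ax_k+v_k$ be stationary, with $Q$ positive definite and $A$ of spectral radius less than $1$. Let $d'=\operatorname{rank}A\ge1$, and let $\varrho_1,\dots,\varrho_{d'}\in(0,1)$ be the nonzero canonical correlations of $x_k$ and $x_{k+1}$. For every $f$ as in Theorem 2(ii),*
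$$N_f(\epsilon)\sim\frac{(\log(1/\epsilon))^{d'}}{d'!\,\prod_{i=1}^{d'}\operatorname{arccosh}(1/\varrho_i)}\qquad(\epsilon\to0).$$

For the scalar signal with $A=0.9$, the right side is about $2.14\log(1/\epsilon)$. The proof in Section 6.7 identifies an asymptotically optimal basis of dilated Hermite functions.

### 5.2 The test systems of Sun, Chen and Yau

All three systems in [17, Section 5] have constant nondegenerate noise and Gaussian initial laws. The first two satisfy $|\varphi(x)|\le0.995|x|+0.01\sqrt d$, and the third satisfies $|\varphi(x)|\le0.3|x|+1/4$. Theorem 1 applies with $\alpha=2$ and gives $N=O(\log^d(1/\epsilon))$. It covers the conditional mean, whose test function is not in $\mathcal L^2$.

### 5.3 Discussion

The optimality proved here is a worst-case statement over sensors. The hard sensor depends on $\epsilon$ and oscillates rapidly, and a particular sensor may allow a smaller filter. The filter attaining the sharp dimension uses a discontinuous $\Psi$ and a clipped output, whereas the Gaussian-sum filter needs neither. Constants depend on $d$, and we make no claim about training a network to find these filters.

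## 6 Detailed Proofs

### 6.1 Proof of Lemma 1

Let $\mathcal V(x)=\exp(t|x|^\alpha)$, where $t\le c_0$ is a small positive constant. Take $x$ large enough that $|x|\ge1$ and $|\varphi(x)|\le|x|$. Let $x'=\varphi(x)+\xi$ with $\xi\sim N(0,\Sigma(x))$, and put $s=(t\alpha/2)|x|^{\alpha-2}$. Then $s\le t$ and $s|\varphi(x)|^2\le t|x|^\alpha$.

Concavity of $u\mapsto u^{\alpha/2}$ gives $\mathcal V(x')\le\mathcal V(x)\exp(s(|x'|^2-|x|^2))$. By Cauchy–Schwarz,
$$\mathbb E\exp(2s\varphi(x)^\top\xi+s|\xi|^2)\le\exp(4s^2\lambda_+|\varphi(x)|^2+Cs).$$
For small $t$ and large $|x|$, it follows that
$$\log\frac{\mathbb E\mathcal V(x')}{\mathcal V(x)}\le s\big(-c_0|x|^\alpha+4\lambda_+t|x|^\alpha+C\big)\le-c|x|^{2\alpha-2}.$$
Thus $\mathbb E\mathcal V(x')\le\mathcal V(x)-\mathcal V(x)^{1/2}$ outside a fixed ball $K_0$. For the chain started at $x$, the expected sum of $\mathcal V^{1/2}$ before the first visit to $K_0$ is therefore at most $\mathcal V(x)$.

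For $z\in K_0$ we have $p(z,x)\le\bar g(x):=C\exp(-|x|^2/(4\lambda_+))$. Decomposing according to the last visit to $K_0$ before time $k$ gives
$$\mathbb E[\mathcal V(x_k)^{1/2};\ x_k\notin K_0]\le\mathbb E\mathcal V(x_1)+\int\bar g\,\mathcal V\le C,$$
provided $t<1/(4\lambda_+)$. Since $\mathcal V$ is bounded on $K_0$, the lemma follows. □

### 6.2 Proof of Lemma 2

For $z\in B$ we have $|\varphi(z)|\le R_\epsilon+\sqrt{C_0}$. Put $R'=R_\epsilon+C\sqrt L$. Since $\alpha\le2$, we have $(R'\sqrt L)^d\le CL^\kappa$.

(i) Completing the square gives
$$\gamma_{\Sigma(z)-\tau I}(u-\varphi(z))\,\gamma_{\tau I}(x-u)=p(z,x)\,\gamma_S(u-u_0)$$
for some $u_0$, where $S^{-1}=(\Sigma(z)-\tau I)^{-1}+\tau^{-1}I\preceq(2/\tau)I$. By Poisson summation,
$$\Big|\zeta^d\sum_{u\in\zeta\mathbb Z^d}\gamma_S(u-u_0)-1\Big|\le\sum_{j\in\mathbb Z^d\setminus\{0\}}\exp(-\pi^2\tau|j|^2/\zeta^2)\le\epsilon^4/2$$
when the constant in $\zeta$ is small. Gaussian decay bounds the total weight of the nodes with $|u|>R'$ by $\epsilon^4/2$. At most $C(R'/\zeta)^d$ nodes remain.

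(ii) Let $\mathcal C=[-R',R']^d$, and let $p^\circ$ be the $2R'$-periodization of $p(z,\cdot)$, restricted to $\mathcal C$. Both functions are bounded by a constant, and their $\mathcal L^1$ distance is $2\int_{\mathcal C^c}p(z,\cdot)\le\epsilon^8$. Their $\mathcal L^2$ distance is thus at most $C\epsilon^4$.

At frequency $\xi\in(\pi/R')\mathbb Z^d$, the orthonormal Fourier coefficient of $p^\circ$ has modulus at most $|\mathcal C|^{-1/2}\exp(-\lambda_-|\xi|^2/2)$. The squares of the coefficients with $|\xi|>C\sqrt L$ sum to at most $\epsilon^8$. Take for the $\omega_j$ the real trigonometric basis at the remaining frequencies. □

### 6.3 Proof of Lemma 3

Consider the kernels
$$\mathsf k(z;x,y)=p(z,x)q(y|x),\qquad\hat{\mathsf k}(z;x,y)=1_D(z)1_D(x)\,\hat p_y(z,x)\,\hat q(y|x).$$
By (8) and (S2), $\iint|\hat{\mathsf k}|\,dx\,dy\le1+1/m$. Also,
$$\iint|\mathsf k-\hat{\mathsf k}|\,dx\,dy\le1_{D^c}(z)+\int_{D^c}p(z,\cdot)+(1_D\bar e)(z)+\sup_x\|q(\cdot|x)-\hat q(\cdot|x)\|_1.$$
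When $z$ has the law of any $x_i$, the right side has mean at most $\Delta$.

Let $\mathsf k_i$ and $\hat{\mathsf k}_i$ denote these kernels at $(z_{i-1};z_i,y_{k+i})$, and define
$$U=\int\Big|\prod_{i=1}^j\mathsf k_i-\prod_{i=1}^j\hat{\mathsf k}_i\Big|\,\pi_k(dz_0)\,dz_1\cdots dz_j.$$
Integrating $1$ and $f(z_j)$ against the first product gives $Z$ and $Z\pi_{k+j}(f)$. Against the second product, they give $H^\top Mb$ and $F^\top Mb$. This proves the two inequalities.

Expand the difference of the products as
$$\sum_{i=1}^j\mathsf k_1\cdots\mathsf k_{i-1}(\mathsf k_i-\hat{\mathsf k}_i)\hat{\mathsf k}_{i+1}\cdots\hat{\mathsf k}_j.$$
Integrate the modulus of each term over states and observations, and take expectations. The factors before index $i$ give $z_{i-1}$ the law of $x_{k+i-1}$. The factors after it contribute at most $(1+1/m)^m\le3$. Each term is thus at most $3\Delta$, and (11) completes the proof. □

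### 6.4 Proof of Lemma 4

Relabel the observations as $y_1,\dots,y_m$, and assume $|a|_\infty,|a'|_\infty\le1$. State integrals are over $D$. Let $K=\{|x|\le R_0\}$, with the constant $R_0$ chosen in Step 2. Put
$$p_-=\inf_{K\times K}p>0,\qquad\bar p=p+e,\qquad\theta=1-p_-^2/(4p_+^2).$$
Call a transition $(z,x)$ *good* if $z,x\in K$ and $e(z,x)\le p(z,x)$.

**Step 1: two copies.** Define
$$u_1(x)=\hat q(y_1|x)\,\psi(x)^\top(I+\Xi(y_1))a,\qquad u_i(x)=\hat q(y_i|x)\int\hat p_{y_i}(z,x)u_{i-1}(z)\,dz.$$
Then $Ma=\int r\,u_m$ and $|u_1|\le2G\hat q(y_1|\cdot)$. Define $u_i'$ from $a'$ in the same way, and let
$$\Omega_i(x,x')=u_i(x)u_i'(x')-u_i'(x)u_i(x').$$
The expression to be bounded is $|\iint f(x)\Omega_m(x,x')|\le\iint|\Omega_m|$.

Since $\Omega_{i-1}$ is antisymmetric, its integral against $1_K(z)1_K(z')$ vanishes. Hence
$$\Omega_i(x,x')=\hat q(y_i|x)\hat q(y_i|x')\iint\Omega_{i-1}(z,z')\big[\hat p_{y_i}(z,x)\hat p_{y_i}(z',x')-p_-^21_{K^4}\big]\,dz\,dz',$$
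where $1_{K^4}$ indicates that all four points lie in $K$.

Use primes for values at $(z',x')$. By (8), the bracket has modulus at most
$$(\bar p\bar p'-pp')+(pp'-p_-^21_{K^4})=\bar p\bar p'-p_-^21_{K^4}.$$
This is always at most $\bar p\bar p'$, and is at most $\theta\bar p\bar p'$ when both transitions are good.

Let $\bar Z$ be the integral over $D^m$ of
$$G(z_1)\prod_{i=2}^m\bar p(z_{i-1},z_i)\prod_{i=1}^m\hat q(y_i|z_i).$$
By (S2), $\int\bar Z\,d\mathbf y\le3\epsilon^{-2}$. Call a path *irregular* if more than a quarter of its transitions are not good. Let $\bar Z_{\rm irr}$ be the same integral restricted to irregular paths.

Two regular paths have simultaneous good transitions at least $(m-1)/2$ times. Iterating the bound on $\Omega_i$ gives $\iint|\Omega_m|\le\bar ZW$, where
$$W=8\big(\theta^{(m-1)/2}\bar Z+2\bar Z_{\rm irr}\big).$$

**Step 2: irregular paths.** Integration over $\mathbf y$ removes all likelihood factors. Divide the transitions into $T$ blocks of length $\ell$. Call a block *bad* if more than $\ell/8$ of its transitions are not good.

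Let $X_i$ be the exact chain started at $X_0=z\in D$. Summing the drift inequality for $|x|^2$ gives
$$c_0\sum_{i=0}^\ell\mathbb E|X_i|^\alpha\le R_\epsilon^2+(\ell+1)(C_0+d\lambda_+)\le C\ell.$$
Choose the constant $R_0$ so that the expected number of these $\ell$ transitions with an endpoint outside $K$ is at most $2^{-21}\ell$. The expected number in $D\times D$ with $e>p$ is at most $\ell/m$, because $p1_{\{e>p\}}\le e$.

By Markov's inequality, bad blocks in $D$ have $p$-mass at most $2^{-18}+8/m$. Replacing $p$ by $\bar p$ adds at most $(1+1/m)^\ell-1\le2/T$. For small $\epsilon$, their $\bar p$-mass is therefore at most $2^{-16}$, from every starting point in $D$.

An irregular path has more than $T/8$ bad blocks. Summing over the possible sets of bad blocks gives
$$\int\bar Z_{\rm irr}\,d\mathbf y\le3\epsilon^{-2}\,2^T(2^{-16})^{T/8}=3\epsilon^{-2}2^{-T}.$$
Hence $\int W\le24\epsilon^{-2}(\theta^{T/2}+2^{1-T})$. Since $\theta$ does not depend on $C_2$, this is at most $\epsilon^{21}$ for large $C_2$. □

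### 6.5 Proof of Lemma 5

**Step 1: a ball of predicted densities.** Let $v(z)=(\langle p(z,\cdot),\omega_j\rangle)_{j\le J}$ and
$$\mathcal Z=\Big\{\int\chi v\,d\mu:\ |\chi|\le1\Big\}\subset\mathbb R^J.$$
This set is compact, convex and symmetric, with support function $o\mapsto\int|o^\top v|\,d\mu$. John's theorem [11] gives a centred ellipsoid $\mathcal E$, possibly degenerate, with $\mathcal E\subset\mathcal Z\subset\sqrt J\,\mathcal E$. Let its semiaxes be $l_1\ge\dots\ge l_J\ge0$, in orthonormal directions $o_i$.

We have $n\le J$. The first $n-1$ directions correspond to a subspace of $\operatorname{span}\{\omega_j\}$ of dimension less than $n(t)$. By (4),
$$t<\epsilon^2+\sum_{i\ge n}\int|o_i^\top v|\,d\mu\le\epsilon^2+J^{3/2}l_n.$$
So $\mathcal Z$ contains a centred $n$-dimensional ball of radius $t/(2J^{3/2})$.

**Step 2: packing.** Let $\xi_j+\xi_j'f$ be the $\mathcal L^2(\mu)$ projection of $\omega_j$ onto $\operatorname{span}\{1,f\}$. These coefficients are bounded by a constant, since $\operatorname{Var}_\mu f>0$.

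The part of the ball orthogonal to $\xi,\xi'\in\mathbb R^J$ contains an $(n-2)$-dimensional ball of the same radius. Let $S$ be a maximal $JL\eta$-separated subset of that smaller ball. Comparing volumes gives
$$|S|\ge\big(t/(2J^{5/2}L\eta)\big)^{n-2}\ge(\epsilon^{-\beta/2}L^{-C})^{n-2}.$$

For $s\in S$, choose $|\chi_s|\le1$ with $\int\chi_sv\,d\mu=s$. Invariance of $\mu$ gives
$$\delta_s:=\mu_s-\mu=\int\chi_s(z)\,p(z,\cdot)\,\mu(dz),\qquad|\delta_s|\le\mu.$$
Moreover, $\delta_s(\omega_j)=s_j$ and $\operatorname{dist}(\delta_s,\operatorname{span}\{\omega_j\})\le\epsilon^2$. Hence
$$\|\delta_s\|_1\le|\mathcal C|^{1/2}(|s|+\epsilon^2)+\mu(B^c)\le L^Ct.$$

**Step 3: tests.** Put $u_0=0$ and $u_j=c_*(\omega_j-\xi_j-\xi_j'f)$, with a constant $c_*>0$ such that $|u_j|\le1/4$. Then $\mu(u_j)=\mu(fu_j)=0$. Let
$$g_0=1,\qquad g_1=1+f/2,\qquad\bar f_i=\mu(fg_i)/\mu(g_i).$$
We have $\bar f_1-\bar f_0=\operatorname{Var}_\mu f/(2+\mu(f))>0$.

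Let $\mathcal G$ consist of the functions $g_{ij}=g_i+u_j$ for $i=0,1$ and $0\le j\le J$. Write $\Theta_{ij}=\Theta_{g_{ij}}(s)$. Since $\mu((f-\bar f_i)g_{ij})=0$,
$$\Theta_{ij}-\bar f_i=\frac{\delta_s((f-\bar f_i)g_{ij})}{\mu(g_i)+\delta_s(g_{ij})}=\frac{\delta_s((f-\bar f_i)g_{ij})}{\mu(g_i)}+O(L^Ct^2).$$
Consequently,
$$\mu(g_0)(\Theta_{0j}-\Theta_{00})-\mu(g_1)(\Theta_{1j}-\Theta_{10})=(\bar f_1-\bar f_0)\,\delta_s(u_j)+O(L^Ct^2).\tag{15}$$

The vector $(\delta_s(u_j))_{j\ge1}$ equals $c_*(s-\delta_s(1)\xi-\delta_s(f)\xi')$. For $s\neq s'$, orthogonality shows that two such vectors are at least $c_*JL\eta$ apart. Some coordinate therefore differs by at least $c_*L\eta$.

Since $\beta<1/2$, the remainder in (15) is at most $\eta$. It follows that $\max_g|\Theta_g(s)-\Theta_g(s')|\ge(cL-C)\eta\ge4\eta$. □

### 6.6 Proof of Lemma 6

**Step 1: a labelling of the state space.** On the alphabet $S\sqcup\mathcal G\sqcup\{*\}$, define the weights
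$$\nu_s=\frac{1+\chi_s}{4|S|},\qquad\nu_g=\frac g{4|\mathcal G|},\qquad\nu_*=1-\sum_s\nu_s-\sum_g\nu_g\ge0.$$
Cut each dyadic cube of side $2^{-l}$ into one slab for each letter. The volume of a slab is the integral of that letter's weight over the cube. Let $\sigma(x)$ be the letter of the slab containing $x$.

As $l\to\infty$, the indicator of each letter converges weak-$*$ in $\mathcal L^\infty(\mathbb R^d)$ to its weight. The tensor products then converge weak-$*$ on $\mathbb R^{2d}$. Since $(x_2,x_3)$ has density $\mu(z)p(z,x)$, for $i=0,1$ we obtain
$$\mathbb E\big[f(x_3)^i;\ \sigma(x_2)=s,\ \sigma(x_3)=g\big]\longrightarrow\frac{\mu_s(f^ig)}{16|S||\mathcal G|}.$$
Here $\mu_s(g)\ge1/5$. Put $X=\mathbb E[f(x_3)\mid\sigma(x_2),\sigma(x_3)]$. Fix $l$ so large that each of these events has probability at least $1/(100|S||\mathcal G|)$, and $|X-\Theta_g(s)|\le\epsilon$ on it.

**Step 2: the sensor.** Number the letters, and let $h_0=(\Lambda\sigma,0,\dots,0)$ with $\Lambda>0$. For this sensor, $\pi_3(f)=\mathbb E[X\mid y_2,y_3]$. As $\Lambda\to\infty$, both letters can be decoded with probability tending to one. Fix $\Lambda$ so that $\mathbb E|\pi_3(f)-X|\le\epsilon$.

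The function $h_0$ is bounded, and is locally constant outside a closed null set. Mollification gives a bounded $C^\infty$ sensor $h$ with $\mu(h\ne h_0)\le\epsilon/8$. The joint densities $\mathsf P$ of $(x_3,y_2,y_3)$ under $h$ and $h_0$ then differ by at most $\epsilon/2$ in $\mathcal L^1$. For either sensor,
$$\mathbb E|\Phi-\pi_3(f)|=\int\Big|\int(\Phi(\mathbf y)-f(x))\,\mathsf P(x,\mathbf y)\,dx\Big|\,d\mathbf y,$$
so the two errors differ by at most $\epsilon$. The hypothesis on $\Phi$ thus gives $\mathbb E|\Phi-X|\le3\epsilon$ under $h_0$.

**Step 3: fixing the noise.** The pair $(w_2,w_3)$ has a density and is independent of the states. We can therefore fix its value so that the conditional error is at most $3\epsilon$ and $\Phi$ is defined for every pair of letters. Let $y^s$ and $y^g$ be the resulting observations at times $2$ and $3$. By Step 1,
$$\sum_{s,g}|\Phi(y^s,y^g)-\Theta_g(s)|\le301|S||\mathcal G|\epsilon.$$
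For at least half of the $s$, the sum over $g$ is at most $602|\mathcal G|\epsilon\le\eta$. □

### 6.7 Proof of Corollary 1

A linear change of state coordinates makes $\|A\|<1$ and leaves $N_f$ unchanged. Theorem 2 then applies with $\alpha=2$.

Separate linear changes of $z$ and $x$ turn $\mu(z)p(z,x)$ into a product of standard bivariate normal densities, with correlations $\varrho_i$ or $0$. These changes multiply the mean distance in (4) by a constant. Mehler's formula for the orthonormal Hermite functions $\mathsf h_j$ [18] reads
$$\sum_{j\ge0}\theta^j\mathsf h_j(u)\mathsf h_j(v)=\frac1{\sqrt{\pi(1-\theta^2)}}\exp\Big(-\frac{(1+\theta^2)(u^2+v^2)-4\theta uv}{2(1-\theta^2)}\Big).$$
Choose $\theta_i\in(0,1)$ with $2\theta_i/(1+\theta_i^2)=\varrho_i$, that is, $\log(1/\theta_i)=\operatorname{arccosh}(1/\varrho_i)$. Then
$$\mu(z)p(z,x)=c\sum_{j\in\mathbb N_0^{d'}}\theta^j\,\phi_j(z)\phi_j(x),\qquad\theta^j=\prod_i\theta_i^{j_i}.$$
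The $\phi_j$ are orthonormal products of dilated Hermite functions, and are uniformly bounded [18]. Counting lattice points in a simplex gives
$$\nu(t):=\#\{j:\theta^j>t\}\sim\frac{(\log(1/t))^{d'}}{d'!\prod_i\log(1/\theta_i)}.$$

Let $V_t=\operatorname{span}\{\phi_j:\theta^j>t\}$, and take the ball (3) with $\epsilon=t$. By Cauchy–Schwarz, the mean distance to $V_t$ is at most
$$C|B|^{1/2}\Big(\sum_{\theta^j\le t}\theta^{2j}\Big)^{1/2}+Ct^3\le t\log^C(1/t).$$

Conversely, if $\dim V<\nu(t)$, some unit vector $\phi=\sum_jb_j\phi_j\in V_t$ is orthogonal to $V$. The mean distance to $V$ is then at least
$$\int|\langle p(z,\cdot),\phi\rangle|\,\mu(dz)=c\Big\|\sum_jb_j\theta^j\phi_j\Big\|_1\ge c\max_j|b_j|\theta^j\ge\frac{ct}{\sqrt{\nu(t)}}.$$

These two bounds give $n(t)\sim\nu(t)$. By (10), the lower and upper limits of $N_f(\epsilon)/\nu(\epsilon)$ lie between $(1-\beta)^{d'+1}$ and $1$. Let $\beta\to0$. □

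## 7 Conclusion

For dissipative signals with nondegenerate Gaussian noise, a subspace that approximates the transition densities in mean yields a spectral filter that stays accurate for all time. The error grows only by a polylogarithmic factor, whatever the sensor. In the worst case over sensors, essentially the same dimension is already necessary after two observations. The optimal dimension for one prescribed sensor, and the case of degenerate signal noise, are not settled here.

## References

[1] A. N. Bishop and E. V. Bonilla. Recurrent neural networks and universal approximation of Bayesian filters. *AISTATS*, 2023. arXiv:2211.00335.

[2] T. Cantelobre, C. Ciliberto, B. Guedj, and A. Rudi. Closed-form filtering for non-linear systems. arXiv:2402.09796, 2024.

[3] X. Chen, Y. Tao, W. Xu, and S. S.-T. Yau. Recurrent neural networks are universal approximators with stochastic inputs. *IEEE Trans. Neural Netw. Learn. Syst.*, 34, 2023.

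[4] D. Crisan, A. López-Yela, and J. Míguez. Stable approximation schemes for optimal filters. arXiv:1809.00301.

[5] P. Del Moral and A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.*, 37, 2001.

[6] R. Douc, G. Fort, E. Moulines, and P. Priouret. Forgetting of the initial distribution for hidden Markov models. arXiv:math/0703836.

[7] A. Dvoretzky, A. Wald, and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.*, 22, 1951.

[8] J. Emerson. Finite realizations and effective memory in nonlinear quantum filtering. arXiv:2609.09663, 2026.

[9] D. Hsu, S. M. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. System Sci.*, 78, 2012.

[10] M. Huber, D. Brunn, and U. D. Hanebeck. Closed-form prediction of nonlinear dynamic systems by means of Gaussian mixture approximation of the transition density. *IEEE MFI*, 2006.

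[11] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

[12] M. L. Kleptsyna and A. Yu. Veretennikov. On discrete time ergodic filters with wrong initial data. *Probab. Theory Related Fields*, 141, 2008.

[13] A. Kulesza, N. R. Rao, and S. Singh. Low-rank spectral learning. *AISTATS*, 2014.

[14] F. Ledrappier and L.-S. Young. Stability of Lyapunov exponents. *Ergodic Theory Dynam. Systems*, 11, 1991.

[15] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Cambridge University Press, 2nd edition, 2009.

[16] O. Straka and U. D. Hanebeck. Efficient Gaussian mixture filters based on transition density approximation. arXiv:2505.20002, 2025.

[17] Z. Sun, X. Chen, and S. S.-T. Yau. Recurrent neural network spectral method and its application in stable filtering problems.

[18] S. Thangavelu. *Lectures on Hermite and Laguerre Expansions*. Princeton University Press, 1993.

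[19] R. van Handel. Uniform time average consistency of Monte Carlo particle filters. arXiv:0812.0350.

[20] Z. Wang, X. Luo, S. S.-T. Yau, and Z. Zhang. Proper orthogonal decomposition method to nonlinear filtering problems in medium-high dimension. *IEEE Trans. Automat. Control*, 65, 2020.

[21] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.
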